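# A cube-root bound on least-squares rounds for min-max problems in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of the largest of $r$ block norms over a closed affine subspace of a Hilbert space, the model problem behind infinite-dimensional second-order cone complementarity problems (SOCCPs). Cost is measured in rounds. A round solves one weighted least-squares problem for finitely many right-hand sides, and finite-dimensional computations are not counted. Interior-point methods reach relative accuracy $\varepsilon$ in $O(\sqrt r\,\ln(r/\varepsilon))$ rounds. We give a deterministic method that needs $O(r^{1/3}\ln r\,\ln(r/\varepsilon))$ exact rounds. Each has at most $2r$ right-hand sides and is followed by a convex program in at most $2r$ variables. The exponent $1/3$ is optimal: for infinite-dimensional blocks, every deterministic method needs $\Omega(r^{1/3})$ rounds even for a constant-factor approximation. If the solves have inverse-polynomial precision, this lower bound persists, up to a logarithm, for randomized methods that make polynomially many different solves per round.

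**Key words:** Hilbert space, second-order cone, min-max problem, complementarity, iteration complexity, lower bound.

## 1 Introduction

Let $\mathcal H_1,\dots,\mathcal H_r$ with $r\ge2$ be real Hilbert spaces, and let $\mathcal H$ be their product. Given a closed subspace $X\subset\mathcal H$ and a point $a\in\mathcal H$, put $\mathcal A=a+X$. The min-max problem is to attain

$$\nu:=\min_{x\in\mathcal A}\|x\|_\infty,\qquad \|x\|_\infty:=\max_{1\le j\le r}\|x_j\|. \tag{1}$$

Let $\mathbb K_j=\{(\theta,z)\in\mathbb R\times\mathcal H_j\mid\theta\ge\|z\|\}$ be the second-order cone over $\mathcal H_j$. The optimality conditions of (1) form an SOCCP: find

$$\xi_j=(\theta,x_j)\in\mathbb K_j,\quad \eta_j=(\lambda_j,-v_j)\in\mathbb K_j\quad\text{with}\quad x\in\mathcal A,\ \ v\in X^\perp,\ \ \textstyle\sum_j\lambda_j=1 \tag{2}$$

such that $\sum_j\langle\xi_j,\eta_j\rangle=0$. Faybusovich and Tsuchiya [11] treated this problem for the multi-criteria design of linear regulators. It is also the application that motivates the merit function method of Chiang, Pan and Chen [5], for which no complexity bound was given.

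The infinite-dimensional work in such methods consists of weighted least-squares problems over $X$. In [11], for example, an iteration solves one Riccati equation and a linear system with $r+1$ unknowns. We call the solution of one least-squares problem for finitely many right-hand sides a *round*. An interior-point iteration costs one round, and interior-point theory [10, 16, 17] gives $O(\sqrt r\,\ln(r/\varepsilon))$ iterations for relative accuracy $\varepsilon$.

The exponent $1/3$ is known in finite dimensions at low accuracy. It originates in the width reduction technique of Christiano, Kelner, Mądry, Spielman and Teng [7]; see also [4, 6, 9]. For problem (1), the method of Manoj and Patel [12] uses $r^{1/3}\varepsilon^{-2/3}$ linear systems, up to logarithms. All these bounds are polynomial in $1/\varepsilon$. At high accuracy, exponents of at most $1/3$ are known for other problems, such as $\ell_p$ regression with fixed $p$ [1] and quadratic programs with M-matrices [19]. The lower bounds in [2, 18] concern particular families of interior-point methods, and those in [8] concern matrix-vector products. To our knowledge, it has not been decided whether the square root is necessary for (1).

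We determine the correct exponent.

- With exact solves, $O(r^{1/3}\ln r\,\ln(r/\varepsilon))$ rounds with at most $2r$ right-hand sides each give relative accuracy $\varepsilon$ in (1). They also give a point of (2) where the merit function of [5] is $O(\varepsilon\nu)$ (Corollary 4.1). The method applies more generally to a maximum of convex quadratic functions with coercive sum (Theorem 4.1).
- If all $\mathcal H_j$ are infinite-dimensional, a deterministic method needs at least $((r-1)/(4\alpha^2))^{1/3}-1$ exact rounds to solve (1) within a factor $\alpha$. This holds for any finite number of right-hand sides (Theorem 5.1).
- If, moreover, the solves only have relative precision $\delta$, the same bound holds up to a factor $O(\ln(rQ/\delta))$ for randomized methods that make $Q$ unrelated solves per round (Theorem 5.2).

Between rounds our method solves explicit convex programs in at most $2r$ variables. We assume that they are solved exactly, and we do not count their cost. The results therefore say nothing about linear programming. Indeed, if every $\mathcal H_j$ is one-dimensional, a single round determines $X$.

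The method combines width reduction [7], iterative refinement [1], a nonquadratic multiplier update [3] and the linearization method for min-max problems [15]. The new point is to impose the $r$ linearized constraints *exactly* during width reduction, which a round allows. Only the quadratic remainders are then approximated, and a constant-factor error in them can be absorbed by a step of constant length.

Section 2 defines rounds. Section 3 studies a single update of the weights, and Section 4 assembles the method. Section 5 proves the lower bounds.

We regard each $\mathcal H_j$ as a subspace of $\mathcal H$. A *weight operator* is a bounded, self-adjoint and coercive operator $D$ on $\mathcal H$, and $\|z\|_D^2:=\langle Dz,z\rangle$. For $p\in\mathbb R^r$ with positive entries we write $D_pz:=(p_1z_1,\dots,p_rz_r)$ and $\|z\|_p^2:=\sum_jp_j\|z_j\|^2$. All implied constants are absolute.

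## 2 Least-squares rounds

We work with the more general problem

$$F^*:=\min_{x\in\mathcal A}F(x),\qquad F:=\max_jf_j,\qquad f_j(x):=\|x_j\|^2+\ell_j(x), \tag{3}$$

where the $\ell_j$ are continuous affine functions on $\mathcal H$. The function $F$ is convex, continuous and coercive, so it has a minimizer $x^*$. Any $r$ continuous convex quadratic functions whose quadratic parts $\langle Q_ju,u\rangle$ have a coercive sum take this form under $u\mapsto(Q_j^{1/2}u)_j$. Problem (1) is the case $\ell_j=0$, with $F^*=\nu^2$.

**Definition 2.1** A *query* is a pair $(D,c)$, where $D$ is a weight operator and $c\in\mathcal H$. Its *reply* is $\Pi_Dc:=\operatorname{argmin}_{z\in X}\|z-c\|_D$. A *round* is a finite list of queries with the same $D$, all chosen before any of them is answered. A method knows $a$ and the $\ell_j$, and it learns about $X$ only from replies.

**Lemma 2.1** *Let $y\in\mathcal A$, let $p>0$, and let $\Lambda:\mathcal H\to\mathbb R^m$ be continuous and affine. One round of $m$ queries gives a subspace $S\subset X$ of dimension at most $m$ with the following property. For every $z\in\mathcal A$ there is $z'\in y+S$ such that $\Lambda(z')=\Lambda(z)$ and $\|z'-y\|_p\le\|z-y\|_p$.*

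**Proof.** Let $S$ be spanned by the vectors $v^i=\Pi_{D_p}(D_p^{-1}\nabla\Lambda_i)$. Then $\langle D_pv^i,w\rangle=\langle\nabla\Lambda_i,w\rangle$ for all $w\in X$. Take $z'-y$ to be the orthogonal projection of $z-y$ onto $S$ for the norm $\|\cdot\|_p$. $\square$

Thus one round reduces the minimization of $\varphi(\Lambda(z))+\frac12\|z-y\|_p^2$ over $\mathcal A$ to a problem in at most $m$ variables, for any $\varphi:\mathbb R^m\to\mathbb R\cup\{+\infty\}$. A Newton step for the logarithmic barrier of (3) is an instance with $\varphi$ quadratic.

For $p>0$, let $y(p)$ minimize $\sum_jp_jf_j$ over $\mathcal A$. It is found with one query. For $\tau\in\mathbb R$ define

$$\Gamma_\tau(p):=\max_{z\in\mathcal A}\sum_jp_j(\tau-f_j(z)),\qquad \underline F(p):=\frac{\sum_jp_jf_j(y(p))}{\sum_jp_j}=\tau-\frac{\Gamma_\tau(p)}{\sum_jp_j}.$$

Then $\underline F(p)\le F^*$, and

$$\sum_jp_j(f_j(z)-\tau)=\|z-y(p)\|_p^2-\Gamma_\tau(p)\qquad\forall z\in\mathcal A. \tag{4}$$

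The linearization of $f_j$ at $y$ is the affine function $f_j^y(z):=f_j(z)-\|z_j-y_j\|^2$.

## 3 A weight update

In this section we fix $x\in\mathcal A$, $\sigma\ge F(x)$ and $G>0$, and we put

$$\tau:=\sigma-G/3,\qquad s_j(z):=\tau-f_j^x(z),\qquad \mathcal P:=\{z\in\mathcal A\mid s_j(z)\ge0\ \ \forall j\}. \tag{5}$$

The functions $s_j$ are affine, and

$$f_j(z)-\tau=\|z_j-x_j\|^2-s_j(z). \tag{6}$$

The estimates below use the hypothesis

$$F^*\le\sigma-G/2. \tag{H}$$

Under (H) we have $x^*\in\mathcal P$ by (6). Taking $z=x^*$ in the definition of $\Gamma_\tau$ also gives

$$\Gamma_\tau(p)\ge\frac G6\sum_jp_j>0\qquad\forall p>0. \tag{7}$$

Let $N:=\lceil10r^{1/3}\rceil$, so that $1000r\le N^3$ and $N\le11r$. Define $h:\mathbb R\to\mathbb R$ by $h(0)=0$ and $h'=1+\zeta$, where

$$\zeta(u):=\begin{cases}\max\{u,-1\}/N&\text{if }u\le0,\\ \min\{\sqrt u/N,\,1\}&\text{if }u\ge0.\end{cases}$$

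Then $h$ is convex and continuously differentiable, with $\frac12\le h'\le2$. Integration gives

$$h(u)-u\ge\max\Big\{0,\ \frac{-u-1/2}{N}\Big\}\quad\forall u,\qquad\quad h(u)-u\ge\frac23N^2\quad\forall u\ge N^2. \tag{8}$$

**Procedure 3.1** Assume that $\mathcal P\ne\emptyset$, and let $p>0$ be given.

1. Let $y^0$ be the point of $\mathcal P$ nearest to $x$ in the norm $\|\cdot\|_p$.
2. For $i=0,\dots,I$, where $I:=\lceil62+4\ln r\rceil$, compute
$$z^i:=\operatorname*{argmin}_{z\in\mathcal P}\ \sum_jh\big(p_j(f_j^{y^i}(z)-\tau)\big)+\frac12\|z-y^i\|_p^2,\qquad y^{i+1}:=y^i+\frac14(z^i-y^i). \tag{9}$$
3. Put $z:=z^I$ and $y:=y^I$. Let $\mu_j\ge0$ be Lagrange multipliers of the constraints $s_j\ge0$ in the last problem (9). Return $z$ and $p^+$, where
$$u_j:=p_j(f_j^y(z)-\tau),\qquad p_j^+:=p_jh'(u_j)+\mu_j.$$

We call the update *wide* if $\max_ju_j>N^2$, and *narrow* otherwise.

By Lemma 2.1, the procedure takes $I+2$ rounds of at most $2r$ queries, all with the operator $D_p$. Each reduced problem has a differentiable strongly convex objective and affine constraints, so its solution and multipliers exist. The first round also detects whether $\mathcal P$ is empty.

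The next three lemmas assume (H) and $\Gamma:=\Gamma_\tau(p)\le128r$.

**Lemma 3.1** *We have $\|z-y\|_p\le1/50$.*

**Proof.** Let $\Theta(v):=\sum_jh(p_j(f_j(v)-\tau))$ and $\Theta^*:=\inf_{\mathcal P}\Theta$. By (8) and (4), $\Theta^*\ge-\Gamma$. By (4) and (7),

$$\|x^*-y(p)\|_p^2\le\Gamma,\qquad\|x-y(p)\|_p^2\le\Gamma+\frac G3\sum_jp_j\le3\Gamma.$$

Since $x^*\in\mathcal P$, it follows that $\|y^0-x\|_p^2\le\|x^*-x\|_p^2\le8\Gamma$. From (6) and $h(u)\le2\max\{u,0\}$ we get $\Theta(y^0)\le16\Gamma$. Hence $\Theta(y^0)-\Theta^*\le17\Gamma$.

Fix $i$, let $m(v)$ denote the sum in (9) evaluated at $v$, and let $V$ be the optimal value of (9). The bounds on $h'$ give

$$m(v)+\tfrac12\|v-y^i\|_p^2\le\Theta(v)\le m(v)+2\|v-y^i\|_p^2.$$

The left inequality shows that $V\le\Theta^*$. The right inequality and the convexity of $m$ show that $\Theta(y^{i+1})\le\frac34\Theta(y^i)+\frac14V$. Since all $y^i$ lie in $\mathcal P$, we conclude that

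$$\Theta(y^{i+1})-\Theta^*\le\tfrac34\big(\Theta(y^i)-\Theta^*\big),\qquad\Theta(y^i)-V\le4\big(\Theta(y^i)-\Theta^*\big).$$

Strong convexity in (9) gives $\frac12\|z^i-y^i\|_p^2\le\Theta(y^i)-V$. Therefore

$$\|z-y\|_p^2\le8\cdot17\cdot128\,r\,(3/4)^I\le1/2500.\qquad\square$$

The following lemma shows that $\Gamma$ contracts toward $r$, and that a wide update reduces it by a large amount.

**Lemma 3.2** *Let $\Gamma^+:=\Gamma_\tau(p^+)$. Then the following statements hold.*

**(a)** *$(1+1/N)(\Gamma^+-r)\le\Gamma-r$.*

**(b)** *$\Gamma^+\le\Gamma+\frac1{2500}$. If the update is wide, then $\Gamma^+\le\Gamma+\frac1{2500}-\frac23N^2$.*

**Proof.** The optimality conditions of the last reduced problem, together with Lemma 2.1, show that $\mu_js_j(z)=0$ for all $j$ and that $z$ minimizes over $\mathcal A$ the function

$$\mathcal L(v):=\sum_jp_jh'(u_j)(f_j^y(v)-\tau)-\sum_j\mu_js_j(v)+\frac12\|v-y\|_p^2.$$

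We have $h'\ge\frac12$, and $f_j-\tau\ge-s_j$ by (6). Hence, for every $v\in\mathcal A$,

$$\sum_jp_j^+(f_j(v)-\tau)\ge\mathcal L(v)\ge\mathcal L(z)\ge\sum_jh'(u_j)u_j\ge\sum_jh(u_j).$$

The last step uses the convexity of $h$ and $h(0)=0$. Thus

$$\Gamma^+\le-\sum_jh(u_j)\le-\sum_ju_j. \tag{10}$$

By (4) and Lemma 3.1,

$$\sum_ju_j=\sum_jp_j(f_j(z)-\tau)-\|z-y\|_p^2\ge-\Gamma-\tfrac1{2500}.$$

Combining this with the first inequality in (10) gives

$$\Gamma^+\le\Gamma+\tfrac1{2500}-\sum_j\big(h(u_j)-u_j\big). \tag{11}$$

Part (b) follows from (8) and (11). By (8) and (10), the sum in (11) is at least $(\Gamma^+-r/2)/N$. Since $1/2500\le r/(2N)$, we obtain $(1+1/N)\Gamma^+\le\Gamma+r/N$, which is (a). $\square$

We now pass from the weights to the radii $\rho_j:=p_j^{-1/2}$ and $\rho_j^+:=(p_j^+)^{-1/2}$.

**Lemma 3.3** *For every $j$ we have $\rho_j^+\le(1+1/N)\rho_j$. If the update is narrow, then also*

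$$\rho_j^+\le\Big(1+\frac1{40N}\Big)\rho_j+\frac1{4N}\Big(5\sqrt{s_j(z)}-\|z_j-x_j\|\Big). \tag{12}$$

**Proof.** Since $\mu_j\ge0$, we have $\rho_j^+\le\rho_j(1+\zeta(u_j))^{-1/2}$. By convexity,

$$(1+\zeta)^{-1/2}\le1-\zeta/4\ \text{ on }[0,1],\qquad(1+\zeta)^{-1/2}\le1+|\zeta|\ \text{ on }[-\tfrac12,0].$$

The first claim follows because $\zeta\ge-1/N$.

For the second, put $\Delta:=\|z_j-x_j\|$ and $\tilde s:=s_j(z)+\|z_j-y_j\|^2\ge0$. By (6), $\rho_j^2u_j=\Delta^2-\tilde s$.

If $0\le u_j\le N^2$, then

$$\rho_j^+\le\rho_j-\frac{\sqrt{\Delta^2-\tilde s}}{4N}\le\rho_j+\frac{\sqrt{\tilde s}-\Delta}{4N}.$$

If $u_j<0$, then $\Delta\le\sqrt{\tilde s}$ and $|\zeta(u_j)|\le\sqrt{|u_j|}/N$, so $\rho_j^+\le\rho_j+\sqrt{\tilde s}/N$.

In both cases $\rho_j^+\le\rho_j+(5\sqrt{\tilde s}-\Delta)/(4N)$. Finally, $\sqrt{\tilde s}\le\sqrt{s_j(z)}+\rho_j/50$ by Lemma 3.1. $\square$

The last term of (12) is a concave function of $z$ on $\mathcal P$, so these inequalities can be averaged. This is the purpose of the constraints $s_j\ge0$.

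## 4 Complexity of the method

A *state* is a tuple $(x,p,\sigma,G)$ with $x\in\mathcal A$, $p>0$ and $G>0$ such that

$$\Gamma_\sigma(p)\le128r,\qquad p_j(\sigma-f_j(x))\ge10^{-4}\quad\forall j, \tag{13}$$

and

$$\sigma-G\le F^*. \tag{14}$$

In a state we have $F(x)<\sigma$, and hence $F(x)-F^*<G$. Conditions (13) can be tested with one query.

**Algorithm 4.1** Let $\mathbf 1=(1,\dots,1)$. Compute $x=y(\mathbf 1)$ and the initial gap $G_0:=F(x)-\underline F(\mathbf 1)$. If $G_0=0$, stop with $x$ and $p=\mathbf 1$. Otherwise put $p=\mathbf 1/G_0$, $\sigma=F(x)+G_0$ and $G=2G_0$, and repeat the following *phase*.

1. Define $\tau$, $s_j$ and $\mathcal P$ by (5). If $\mathcal P=\emptyset$, go to Step 4.
2. Put $p^0=p$ and $T=7N$. For $k=1,\dots,T$, apply Procedure 3.1 to $p^{k-1}$, and call the output $(\hat z^k,p^k)$. If all updates are wide, go to Step 4.
3. Put $\beta_k=1+1/N$ for a wide update and $\beta_k=1+1/(40N)$ for a narrow one. Let $\bar z$ be the average of the points $\hat z^k$ from the narrow updates, with weights proportional to $\omega_k:=\prod_{i=k+1}^T\beta_i$. Put
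$$x'=x+\frac{\bar z-x}{200},\qquad p'=20p^T,\qquad\sigma'=\sigma-\frac G{600},\qquad G'=G-\frac G{600}.$$
If $(x',p',\sigma')$ satisfies (13), adopt $(x',p',\sigma',G')$ and end the phase.
4. Keep $x$, $p$ and $\sigma$, and replace $G$ by $G/2$.

**Proposition 4.1** *A phase that starts from a state satisfying* (H) *ends in Step 3.*

**Proof.** Under (H) the set $\mathcal P$ is nonempty, and $\Gamma_\tau(p^0)\le\Gamma_\sigma(p^0)\le128r$. By Lemma 3.2(a) and induction, $\Gamma_\tau(p^k)\le128r$ for all $k$. Hence the lemmas of Section 3 apply to every update. Since $(1+1/N)^T\ge2^7$, they also give

$$\Gamma_\tau(p^T)\le2r. \tag{15}$$

Let $n_{\rm w}$ be the number of wide updates. Lemma 3.2(b) and $\Gamma_\tau(p^T)>0$ imply

$$\tfrac23N^2n_{\rm w}\le128r+T/2500\le129r.$$

As $N^3\ge1000r$, we get $n_{\rm w}\le N/5$. Consequently $\prod_k\beta_k\le\exp(\frac15+\frac7{40})<\frac32$. Every $\omega_k$ therefore lies in $[1,\frac32]$, and

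$$W:=\frac1{4N}\sum_{k\ \mathrm{narrow}}\omega_k\in\Big[\frac32,\,3\Big].$$

Fix $j$, and write $\bar s:=s_j(\bar z)\ge0$ and $\rho^k:=(p_j^k)^{-1/2}$. We iterate Lemma 3.3 and apply Jensen's inequality to obtain

$$\rho^T\le\tfrac32\rho^0+W\big(5\sqrt{\bar s}-\|\bar z_j-x_j\|\big).$$

Since $\rho^T>0$, it follows that

$$\|\bar z_j-x_j\|\le\rho^0+5\sqrt{\bar s},\qquad\rho^T\le\tfrac32\rho^0+15\sqrt{\bar s}. \tag{16}$$

Let $d:=\sigma-f_j(x)$ and $\gamma:=1/200$. By (13), $(\rho^0)^2\le10^4d$. We have $\sigma'=(1-\gamma)\sigma+\gamma\tau$, and $f_j^x$ is affine. Hence (16) gives

$$\sigma'-f_j(x')=(1-\gamma)d+\gamma\bar s-\gamma^2\|\bar z_j-x_j\|^2\ge0.495\,d+0.00375\,\bar s.$$

On the other hand, (16) also gives

$$\frac1{p_j'}=\frac{(\rho^T)^2}{20}\le\frac{4.5(\rho^0)^2+450\bar s}{20}\le10^4\,(0.225\,d+0.00225\,\bar s).$$

This proves the second condition in (13). For the first, we use $\sigma'-\tau\le G/3$ together with (7) and (15):

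$$\Gamma_{\sigma'}(p')=20\Big(\Gamma_\tau(p^T)+(\sigma'-\tau)\sum_jp_j^T\Big)\le60\,\Gamma_\tau(p^T)\le120r.\qquad\square$$

**Theorem 4.1** *Let $0<\varepsilon\le1$, and suppose that all replies and all finite-dimensional convex programs are exact. After at most $\lceil600\ln(2/\varepsilon)\rceil$ phases, Algorithm 4.1 has $x\in\mathcal A$ and $p>0$ with*

$$F(x)-F^*\le\varepsilon G_0,\qquad F(x)-\underline F(p)\le128\cdot10^4\,r\,\varepsilon G_0. \tag{17}$$

*It uses $O(r^{1/3}\ln r\,\ln(2/\varepsilon))$ rounds of at most $2r$ queries. Only $O(r^{1/3}\ln(2/\varepsilon))$ different operators occur, all of the form $D_p$.*

**Proof.** The case $G_0=0$ is immediate. Otherwise the initial tuple is a state, because $\Gamma_\sigma(p)=2r$, $p_j(\sigma-f_j(x))\ge1$ and $\sigma-G=\underline F(\mathbf 1)$.

Step 3 leaves $\sigma-G$ unchanged and adopts only tuples satisfying (13). If Step 4 is reached, then (H) is false by Proposition 4.1, so (14) holds with $G/2$. Thus every phase ends in a state and multiplies $G$ by at most $599/600$. After the stated number of phases we have $G\le\varepsilon G_0$, which gives the first inequality in (17).

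Choose $j$ with $f_j(x)=F(x)$. Then $\sigma-f_j(x)\le G$, so $p_j\ge10^{-4}/G$. Therefore

$$F(x)-\underline F(p)\le\frac{\Gamma_\sigma(p)}{\sum_ip_i}\le128\cdot10^4\,rG.$$

Finally, a phase takes at most $7N(I+2)+1$ rounds and uses at most $7N+1$ operators. $\square$

We now return to the SOCCP (2). For $t\in[0,2)$, the merit function of [5] is $\Psi_t=\|\Phi_t\|^2$, where

$$\Phi_t(\xi,\eta)=\big[(\xi-\eta)^2+2t\,\xi\bullet\eta\big]^{1/2}-(\xi+\eta)$$

and $\bullet$ is the Jordan product of the second-order cone.

**Corollary 4.1** *Let $\nu>0$ and $0<\varepsilon\le1$. Under the assumptions of Theorem 4.1, $O(r^{1/3}\ln r\,\ln(r/\varepsilon))$ rounds of at most $2r$ queries give a point of (2) such that*

$$\|x\|_\infty\le(1+\varepsilon)\nu,\qquad\sum_j\langle\xi_j,\eta_j\rangle\le\varepsilon\nu,\qquad\sum_j\Psi_t(\xi_j,\eta_j)\le2(2-t)\varepsilon\nu\quad\forall t\in[0,2).$$

**Proof.** Here $\ell_j=0$, so $G_0\le\|y(\mathbf 1)\|^2\le r\nu^2$. Theorem 4.1 with accuracy $\varepsilon/(128\cdot10^4r^2)$ gives $F(x)-\underline F(p)\le\varepsilon\nu^2$. The first claim follows.

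Let $y=y(p)$, which is nonzero, and put

$$\theta=\|x\|_\infty,\qquad v=\frac{D_py}{\sum_jp_j\|y_j\|},\qquad\lambda_j=\|v_j\|.$$

Then (2) holds. By the Cauchy–Schwarz inequality, $\langle v,x\rangle=\langle v,y\rangle\ge\underline F(p)^{1/2}$. Hence

$$\sum_j\langle\xi_j,\eta_j\rangle=\theta-\langle v,x\rangle\le F(x)^{1/2}-\underline F(p)^{1/2}\le\varepsilon\nu.$$

It remains to show that $\Psi_t(\xi,\eta)\le2(2-t)\langle\xi,\eta\rangle$ for $\xi,\eta\in\mathbb K_j$. Write $\Phi=\Phi_t(\xi,\eta)$ and $w=\xi+\eta+\Phi\in\mathbb K_j$. Then

$$w^2=(\xi+(t-1)\eta)^2+t(2-t)\eta^2.$$

By [5, Lemma 5.1] and continuity, $w\in\mathbb K_j$ and $w^2-b^2\in\mathbb K_j$ imply $w-b\in\mathbb K_j$. Thus $\Phi+(2-t)\eta\in\mathbb K_j$, and by symmetry $\Phi+(2-t)\xi\in\mathbb K_j$. Pairing these vectors with $\xi$ and $\eta$, respectively, gives

$$-\langle\Phi,\xi+\eta\rangle\le2(2-t)\langle\xi,\eta\rangle.$$

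Also $\|w\|^2=\|\xi+\eta\|^2-2(2-t)\langle\xi,\eta\rangle$, which means that

$$\|\Phi\|^2=-2\langle\Phi,\xi+\eta\rangle-2(2-t)\langle\xi,\eta\rangle.$$

The last two relations give the claim. $\square$

If $\nu=0$, the first query of Algorithm 4.1 already solves (1).

## 5 Lower bounds

Throughout this section every $\mathcal H_j$ is infinite-dimensional, and $a$ is a fixed unit vector of $\mathcal H_1$. For $\alpha\ge1$, an *$\alpha$-approximate solution* of (1) is a point $x\in\mathcal A$ with $\|x\|_\infty\le\alpha\nu$. Queries may use arbitrary weight operators.

Both proofs use a chain of orthonormal vectors $n_0,w_1,n_1,w_2,\dots$. Each $n_l$ lies in one block, whereas each $w_l$ is spread over almost all blocks. A good solution must pass its mass along the whole chain, but a round reveals only a short piece of it. The first proof uses a resisting oracle in the sense of [14].

**Theorem 5.1** *If a deterministic method returns an $\alpha$-approximate solution of (1) for every $X$ within $k\ge1$ exact rounds, then*

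$$k(k+1)^2\ge\frac{r-1}{4\alpha^2}.$$

**Proof.** Put $n_0=b_0=a$. We construct $w_l$, $n_l$, $b_l$ and $g_l$ while answering round $l$. Let $D$ be the operator of that round. Let $E$ be the finite-dimensional space spanned by

- all earlier vectors $n_i$ and $w_i$,
- the vectors $c$ queried in round $l$, and
- the residuals $D'(c'-x')$ of all earlier queries $(D',c')$ with replies $x'$.

Choose successively unit vectors $e_j\in\mathcal H_j$ orthogonal to $E+DE$ and to $De_1,\dots,De_{j-1}$. Let $n_l$ be one of these vectors with the smallest $D$-norm. Let $w_l$ be the sum of the others divided by $\sqrt{r-1}$. Then $\theta_l:=\|n_l\|_D^2/\|w_l\|_D^2$ lies in $(0,1]$. Define

$$g_l:=w_l+n_l-b_{l-1},\qquad b_l:=n_l-\theta_lw_l,\qquad X_l:=\operatorname{span}\{g_1,\dots,g_l\}.$$

Answer each query $(D,c)$ of round $l$ by the $D$-orthogonal projection $x$ of $c$ onto $X_l$.

The residual $D(c-x)$ is orthogonal to $X_l$. Moreover, $c-x\in E+\mathbb R(w_l+n_l)$, and $b_l$ is $D$-orthogonal to this space by the choice of $\theta_l$. So the residual is orthogonal to $b_l$. By construction it is also orthogonal to all later $n_i$ and $w_i$. Therefore every reply is exact both for $X=X_k$ and for $X=X^+:=X_k+\mathbb Rb_k$.

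The method thus returns the same point $\hat x$ on both instances. Feasibility for the first gives $\hat x\in a+X_k$. The vector $n=n_0+\dots+n_k$ is orthogonal to $X_k$, and $\langle n,a\rangle=1$. Since each $n_l$ lies in one block,

$$1=\langle n,\hat x\rangle\le(k+1)\|\hat x\|_\infty. \tag{18}$$

On the other hand, $a+X^+$ contains

$$a+\sum_{l=1}^kg_l-b_k=\sum_{l=1}^k(1+\theta_l)w_l.$$

In each block, the components of the $w_l$ are mutually orthogonal and have norm at most $(r-1)^{-1/2}$. Hence $\nu\le2\sqrt{k/(r-1)}$ for $X^+$. Together with (18) and $\|\hat x\|_\infty\le\alpha\nu$, this proves the theorem. $\square$

For any fixed $C>0$ and $r^{-C}\le\varepsilon\le1$, Corollary 4.1 and Theorem 5.1 show that the deterministic round complexity of (1) is $r^{1/3}$ up to a factor $O(\ln^2r)$.

Next we allow randomization and many operators at once, in the spirit of the parallel model of [13]. A *parallel round* consists of at most $Q$ queries, whose operators may differ. A reply $x\in X$ to $(D,c)$ is *$\delta$-accurate* if $\|x-\Pi_Dc\|_D\le\delta\|c\|_D$. Randomized methods are assumed to be measurable.

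**Theorem 5.2** *Let $0<\delta<1$ and $L:=\lceil\log_2(32rQ/\delta^2)\rceil$. Let a randomized method use $k\ge1$ parallel rounds, where*

$$\alpha^2(kL+1)^3<r.$$

*Then there are a subspace $X$ and a rule giving $\delta$-accurate replies for which the method returns an $\alpha$-approximate solution with probability at most $1/4$.*

**Proof.** *Step 1: a random instance.* In each $\mathcal H_j$ fix an infinite orthonormal sequence orthogonal to $a$. Let $K=kL+1$, and let $32\le M_1\le\dots\le M_{k+1}$ be integers to be chosen below.

Stage $l\in\{1,\dots,K\}$ uses the first $M_{\lceil l/L\rceil}$ members of each sequence. For every $j$, draw $e_{l,j}$ uniformly from those members in $\mathcal H_j$. For $l<K$, also draw $n_l$ uniformly from those members in a uniformly chosen block. All draws are independent. Put $n_0=a$, $n_K=0$ and

$$w_l=r^{-1/2}\sum_je_{l,j},\qquad g_l=w_l+n_l-n_{l-1},\qquad X_l=\operatorname{span}\{g_1,\dots,g_l\},\qquad X=X_K.$$

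Take $M_1$ so large that all drawn vectors are distinct, except with probability at most $1/32$.

In the *truncated run*, each query of round $i$ is answered by the $D$-orthogonal projection onto $X_{iL}$. In this run the queries of round $i$ are independent of all stages after $m:=(i-1)L$. We show that these replies are $\delta$-accurate with high probability.

*Step 2: decoupling the unseen vectors.* Condition on the history before round $i$ and on the stages up to $m$. Fix a query $(D,c)$ of round $i$. Let $V$ be the span of $c$, $a$ and the vectors drawn in stages up to $m$. Call the vectors drawn in later stages *new*. On the external direct sum of $V$ and the lines through the new vectors $u$, define

$$\Big\|z+\sum_u\gamma_uu\Big\|_0^2:=\|z\|_D^2+\sum_u\gamma_u^2\|u\|_D^2\qquad(z\in V).$$

For a new vector $u$ and a fixed $z$ we have $\mathbb E\langle u,z\rangle^2\le\|z\|^2/M_i$. The $D$-inner products of the new vectors with each other and with a basis of $V$ therefore tend to zero in probability as $M_i\to\infty$. This convergence is uniform in the later $M$'s. Since $D$ is coercive, with probability tending to one we have

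$$(1-\delta^2/4)\|\cdot\|_0^2\le\|\cdot\|_D^2\le(1+\delta^2/4)\|\cdot\|_0^2 \tag{19}$$

on this space.

The law of the queries in round $i$ does not depend on $M_i,\dots,M_{k+1}$. By dominated convergence, we can choose $M_1,M_2,\dots$ successively so that (19) holds for all queries of all rounds, except with probability at most $1/16$.

*Step 3: decay along the chain.* Assume (19). Let $v=\sum_l\phi_lg_l$ be the difference of the projections of $c$ onto $X$ and $X_{m+L}$ for the norm $\|\cdot\|_0$. In this inner product, $v$ is orthogonal to $X_{m+L}$. With $\phi_{K+1}=0$, put

$$v^l:=\sum_{l'\le l}\phi_{l'}g_{l'}-\phi_{l+1}n_l,\qquad E_l:=\|v^l\|_0^2\qquad(m\le l\le K).$$

The vector $v-v^l$ involves only stages after $l$. Hence $E_m\le E_{m+1}\le\dots\le\|v\|_0^2$, and

$$E_{l+1}\ge E_l+\phi_{l+1}^2\|w_{l+1}\|_0^2.$$

For $m<l<m+L$ we have $v^l+\phi_{l+1}n_l\in X_{m+L}$. Pairing this vector with $v$ gives $E_l=-\phi_{l+1}\langle v^l,n_l\rangle_0$, so $E_l\le\phi_{l+1}^2\|n_l\|_0^2$. It follows that

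$$E_m\le Z\|v\|_0^2,\qquad Z:=\prod_{l=m+1}^{m+L-1}\frac{\|n_l\|_0^2}{\|n_l\|_0^2+\|w_{l+1}\|_0^2}.$$

Since $\|v\|_0^2=\langle c,v\rangle_0=\langle c,v^m\rangle_0$, we get $\|v\|_0^2\le Z\|c\|_D^2$. By (19), the truncated reply $x$ satisfies

$$\|x-\Pi_Dc\|_D^2=\operatorname{dist}_D(c,X_{m+L})^2-\operatorname{dist}_D(c,X)^2\le(Z+\delta^2/2)\|c\|_D^2. \tag{20}$$

We now estimate $Z$, without conditioning on (19). Its factors are independent. The number $\|w_{l+1}\|_0^2$ is the average over a uniform index $J$ of $Y':=\|e_{l+1,J}\|_D^2$, and $Y'$ is an independent copy of $Y:=\|n_l\|_D^2$. By Jensen's inequality, each factor has expectation at most

$$\mathbb E\,\frac Y{Y+Y'}=\frac12.$$

Hence $\mathbb P(Z>\delta^2/2)\le2^{2-L}/\delta^2\le1/(8rQ)$. There are at most $kQ\le rQ$ queries. So $Z\le\delta^2/2$ for all of them, except with probability at most $1/8$.

*Step 4: the output.* Suppose that the drawn vectors are distinct. Then $a+\sum_lg_l=\sum_lw_l$, which gives $\nu\le\sqrt{K/r}$.

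The output $\hat x$ of the truncated run is independent of $w_K$. If $\hat x$ lies in $a+X$ but not in $a+X_{K-1}$, its component orthogonal to $a$ and the earlier stages is a nonzero multiple of $w_K$. Given $\hat x$ and those stages, at most one value of $w_K$ has this property. This event therefore has probability at most $1/32$. If instead $\hat x\in a+X_{K-1}$, then as in (18),

$$\|\hat x\|_\infty\ge1/K>\alpha\sqrt{K/r}\ge\alpha\nu.$$

The exceptional events have total probability at most $\frac1{32}+\frac1{16}+\frac18+\frac1{32}=\frac14$. Outside them, all truncated replies are $\delta$-accurate by (20), and $\hat x$ is not an $\alpha$-approximate solution.

Let the rule give the truncated reply whenever it is $\delta$-accurate, and the exact reply otherwise. Averaged over the instance, the method then succeeds with probability at most $1/4$. Hence the same holds for some fixed instance. $\square$

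## 6 Conclusions

For the min-max problem (1) with infinite-dimensional blocks, the deterministic number of least-squares rounds grows like $r^{1/3}$, up to logarithmic factors. This rate is compatible with linear convergence, so the interior-point bound is not optimal in this measure. At inverse-polynomial precision, neither randomization nor polynomial parallelism can give a smaller exponent.

Several questions remain open. The upper bound uses the quadratic form of the constraints, since a step of length $\gamma$ multiplies the linearization error by $\gamma^2$. It does not cover general monotone SOCCPs, or constraints $\|x_j\|\le\theta_j$ with independently varying $\theta_j$. We have analyzed Algorithm 4.1 only with exact solves, and we have not optimized its constants. Finally, we do not know whether Theorem 5.2 holds for exact replies, or whether a factor $\ln(1/\varepsilon)$ must multiply $r^{1/3}$.
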